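\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Sharing with Friendship:\\ A Constant Price of Stability via Random Hybrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider games in which each job picks a machine, the value of a machine is split equally among its jobs, and friends earn a bonus for being together. Anshelevich, Postl and Wexler showed that the worst equilibrium can lose a factor of $m$, the number of machines, and that the best can lose $2-\frac1m$. We prove that the loss of the best pure Nash equilibrium is bounded by an absolute constant: the price of stability, taken over all instances, lies between $5.52$ and $5.68$. If each pair of jobs may instead receive a common nonnegative bonus that depends arbitrarily on their two machines, the price of stability is exactly $\rho=1+2\min_{0<q<1}q^{-2}\ln\frac1{1-q}=5.9108\ldots$. The same $\rho$ is the exact worst-case loss of potential maximizers in the friendship game, so the bound of $5.68$ requires a different choice of equilibrium.
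\end{abstract}

\section{Introduction}

Jobs that compete for processing power do best on separate machines, while jobs that exchange data do best on the same one. People choosing among groups face a similar tension: a small group offers each member a large share of its resources, and a large group offers more friends. Anshelevich, Postl and Wexler \cite{APW} model this with the game \emph{Sharing with Friendship}. They view it as the sum of a market sharing game and a coordination game, and they ask in general which properties a sum inherits from its parts.

We study one such property, the existence of a good equilibrium. Each part has one. In the sharing game, every Nash equilibrium achieves half of the optimal welfare. In the coordination game, the optimum is itself an equilibrium. \emph{Must the sum also have an equilibrium within a constant factor of the optimum, and how large is the factor?}

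The standard tools do not decide this. With $n$ players and $m$ machines, the worst equilibrium can lose a factor of $m$ \cite{APW}, so arguments that apply to all equilibria cannot give a constant. Comparing the potential maximizer with the optimum, as in \cite{ADK}, gives $2H_n$, where $H_n$ is the $n$th harmonic number. The logarithm appears because gathering all players on one machine can reduce the potential of the sharing game by $\Theta(\log n)$ times its welfare.

Our starting point is to gather only a random fraction $q$ of the players. This reduces the sharing potential by at most $\ln\frac1{1-q}$ times the sharing welfare, and it still collects a $q^2$ fraction of the bonuses.

\subsection{Our Contributions}

\begin{table}[h]
\centering
\def\arraystretch{1.4}
\begin{tabular}{|r|c|c|}
\hline
& Earlier upper bound & This paper\\
\hline\hline
Interactions, best equilibrium & $2H_n$ & exactly $\rho=5.9108\ldots$\\
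\hline
Friendship, potential maximizer & $\min\{m,2H_n\}$ & exactly $\rho$\\
\hline
Friendship, best equilibrium & $\min\{m,2H_n\}$ & between $5.52$ and $5.68$\\
\hline
\end{tabular}
\caption{Ratio of optimal welfare to equilibrium welfare. The last column gives suprema over all $n$ and $m$. The earlier lower bound for friendship is $2-\frac1m$ \cite{APW}.}
\end{table}

We first treat a general game, \emph{Sharing with Interactions} (SwI), in which the two players of a pair receive the same nonnegative bonus, determined by their two machines. It includes friendship, the conflicts of \cite{APW}, and any mixture of the two. Its price of stability is exactly $\rho$ (Theorem~\ref{thm:swi}). The matching instances have a unique pure equilibrium and exponentially many machines.

For \emph{Sharing with Friendship} (SwF), potential maximizers can lose a factor arbitrarily close to $\rho$ even on complete graphs (Theorem~\ref{thm:potmax}). We get below $\rho$ by also maximizing the potential over the states in which about $\frac38$ or more of the players share a machine. This yields an upper bound of $5.68$ for arbitrary nonnegative edge weights. We prove a lower bound of $5.52$ with unweighted edges and identical machines (Theorem~\ref{thm:swf}). We do not determine the exact constant for SwF; the two bounds differ by less than $3\%$.

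Finally, for SwF we compute in polynomial time a state from which every sequence of improving moves stays within a factor $7$ of the optimum (Theorem~\ref{thm:dyn}). The corresponding lasting guarantee in \cite{APW}, which allows an arbitrary initial state, is $O(m\log n)$.

\subsection{Related Work}

The closest work is \cite{APW}, which introduces SwF and proves that Sharing with Conflicts has price of stability $2$. It also quotes a bound of $3$ for strong equilibria of SwF from \cite{BSTV}, and shows that these need not exist. Market sharing alone is studied in \cite{GLMT}, and polymatrix coordination alone in \cite{RS}. Anshelevich and Sekar \cite{AS} prove a tight price of stability of $2-\frac1m$ for symmetric coordination with individual preferences. Those preferences do not depend on the loads, so potential and welfare agree within a factor of $2$, which fails in our games.

Several of our ideas have precedents. Balcan, Blum and Mansour \cite{BBM} study dynamics in which a random fraction of the players follows an advertised solution. Mamageishvili \cite{M} compares the potential minimizer of a network design game with random partial reroutings. Potential optimizers are the stochastically stable states of logit dynamics \cite{B}, and their efficiency is studied in \cite{AsS,KM}. In broadcast games they are known to be worse than the best equilibria \cite{KM,BFM}. Our lower bounds borrow the idea of a strictly proper scoring rule \cite{GR} and the sampling of graphs from a kernel \cite{L}.

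\section{Preliminaries and Random Hybrids}

\subsection{Sharing Games}

\textbf{Definition.} An SwI instance has players $N=\{1,\dots,n\}$, machines $M=\{1,\dots,m\}$ with values $p_k>0$, and functions $w_{ij}:M\times M\to\mathbb R_{\ge0}$ with $w_{ij}(k,l)=w_{ji}(l,k)$. In a state $\vec s\in M^n$, let $X_k(\vec s)$ be the set of players on machine $k$, and let $x_k(\vec s)=|X_k(\vec s)|$ be its load. A player $i$ with $s_i=k$ has utility
\[
u_i(\vec s)=\frac{p_k}{x_k(\vec s)}+\sum_{j\ne i}w_{ij}(s_i,s_j).
\]
We call the first term her \emph{share}. The welfare is $u(\vec s)=\sum_iu_i(\vec s)$, and $\vec s^*$ is a fixed state that maximizes it. We assume $n,m\ge2$, since otherwise $\vec s^*$ is stable.

\textbf{Price of Stability.} An \emph{equilibrium} is a state in which no player gains by changing machines alone. The price of stability of an instance is $u(\vec s^*)$ divided by the largest welfare of an equilibrium. For a class of games we take the supremum over its instances.

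\textbf{Potential.} With $H_0=0$, define
\[
P(\vec s)=\sum_{k:\,x_k(\vec s)>0}p_k,\qquad
Q(\vec s)=\sum_{i<j}w_{ij}(s_i,s_j),\qquad
\Psi(\vec s)=\sum_kp_kH_{x_k(\vec s)}.
\]
Then $u=P+2Q$, and $\Phi=\Psi+Q$ is an exact potential \cite{R}, so its maximizers are equilibria. We also apply $P$ and $\Psi$ to placements of fewer than $n$ players.

Let $R(\vec s)$ be the total value of the machines used in $\vec s^*$ but not in $\vec s$. Then
\begin{equation}\label{eq:opt}
u(\vec s^*)\le P(\vec s)+R(\vec s)+2Q(\vec s^*).
\end{equation}
Any player may move to an unused machine, and $\vec s^*$ uses at most $n$ machines. Hence in an equilibrium $\vec s$,
\begin{equation}\label{eq:unused}
p_k\le u(\vec s)/n\ \text{ for every unused $k$},\qquad R(\vec s)\le u(\vec s).
\end{equation}

\subsection{Random Hybrids}

Let $\ell(q)=\ln\frac1{1-q}$ and $\omega=\min_{0<q<1}\ell(q)/q^2=2.4554\ldots$, so that $\rho=1+2\omega$. The minimum is attained at $q_0=0.7153\ldots$.

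\begin{lem}\label{lem:thin}
Consider a placement of $a$ players on machines of total value $P$. Deleting $d$ uniformly random players lowers $\Psi$ by at most $(H_a-H_{a-d})P$ in expectation. If $J\sim\mathrm{Bin}(a,q)$, then $\E[H_a-H_{a-J}]\le\ell(q)$. Thus deleting each player independently with probability $q$ lowers $\Psi$ by at most $\ell(q)P$ in expectation.
\end{lem}
\begin{proof}
Deleting a player lowers $\Psi$ by her current share. When $i$ players remain, their average share is at most $P/i$. Summing gives the first statement. For the second, let $h_a=\E[H_{\mathrm{Bin}(a,1-q)}]$. Conditioning on the last trial gives
\[
h_a-h_{a-1}=(1-q)\,\E\Big[\frac1{1+\mathrm{Bin}(a-1,1-q)}\Big]=\frac{1-q^a}a.
\]
Therefore $H_a-h_a=\sum_{i=1}^aq^i/i\le\ell(q)$.
\end{proof}

A \emph{hybrid} of $\vec s$ and $\vec s'$ is a state in which each player $i$ uses $s_i$ or $s_i'$. In the \emph{$q$-hybrid}, each player independently uses $s_i'$ with probability $q$.

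\begin{lem}\label{lem:hybrid}
Let $R'$ be the total value of the machines used in $\vec s'$ but not in $\vec s$. The $q$-hybrid $\vec h$ satisfies
\begin{equation}\label{eq:psi}
\E[\Psi(\vec h)]\ge\Psi(\vec s)-\ell(q)P(\vec s)+qR'.
\end{equation}
If no hybrid has potential above $\Phi(\vec s)$, then $Q(\vec s')+R'\le\omega P(\vec s)+1.8\,Q(\vec s)$.
\end{lem}
\begin{proof}
On the machines used in $\vec s$, count only the players who stay, and apply Lemma~\ref{lem:thin}. Each machine counted in $R'$ is occupied with probability at least $q$. This proves \eqref{eq:psi}. Since bonuses are nonnegative, $\E[Q(\vec h)]\ge q^2Q(\vec s')+(1-q)^2Q(\vec s)$. So $\E[\Phi(\vec h)]\le\Phi(\vec s)$ implies
\[
q^2Q(\vec s')+qR'\le\ell(q)P(\vec s)+(2q-q^2)Q(\vec s).
\]
Set $q=q_0$, divide by $q_0^2$, and use $2/q_0-1<1.8$.
\end{proof}

\section{Sharing with Interactions}

\begin{thm}\label{thm:swi}
In every SwI instance, every potential maximizer $\vec t$ satisfies $u(\vec s^*)\le\rho\,u(\vec t)$. The price of stability of SwI is exactly $\rho$.
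\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:hybrid} to $\vec t$ and $\vec s^*$. By \eqref{eq:opt},
\begin{equation}\label{eq:first}
u(\vec s^*)\le\rho P(\vec t)+3.6\,Q(\vec t)\le\rho\,u(\vec t).
\end{equation}
The lower bound is Claim~\ref{cl:swi} below.
\end{proof}

A lower bound must exclude every good local maximum of the potential. In our construction there is one valuable machine, and a player who leaves it has to guess which players have left. Correct guesses earn the most, but they divide the bonuses so that one player always prefers to return.

\begin{claim}\label{cl:swi}
For every $\epsilon>0$ there is an SwI instance with $u(\vec s^*)\ge\rho-\epsilon$ whose only equilibrium has welfare $1$.
\end{claim}
\begin{proof}
\emph{The total bonuses.} Fix a large $n$ and $\alpha\in(\frac12,1)$. Let $W_1=0$ and $W_k=W_{k-1}+d_k$, where
\[
d_2=\frac\alpha{n-1},\qquad
d_k=\alpha\min\Big\{\frac1{n-k+1},\frac{2W_{k-1}}{k-2}\Big\}\quad(3\le k\le n).
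\]
Put $g_k=W_k/k$. For $k\ge3$ we have $W_{k-1}\le\alpha\frac{k-2}{n-k+2}$, and so $\frac{W_{k-1}}{k-1}<d_k<\frac{2W_{k-1}}{k-2}$. These two inequalities say that
\begin{equation}\label{eq:g}
g_k>g_{k-1}\qquad\text{and}\qquad\frac{g_k}{k-1}<\frac{g_{k-1}}{k-2}.
\end{equation}

\emph{The instance.} There is a \emph{home} machine of value $1$. For each $C\subseteq N$ with $|C|\ge2$ there is a machine named $C$, of value $\delta$. For distinct $i,j\in C$, with $k=|C|$ and $z=\max C$, define
\[
a_i^C(j)=\begin{cases}
g_k/(k-1)&\text{if $k=2$ or $i=z$},\\
g_k-g_{k-1}+\eta&\text{if $k\ge3$ and $j=z$},\\
(g_{k-1}-\eta)/(k-2)&\text{otherwise.}
\end{cases}
\]
Set $a_i^C(j)=0$ if $i$ or $j$ is outside $C$. We first choose $\eta>0$ sufficiently small, and then $\delta>0$ sufficiently small. For $i\in C$, the numbers $a_i^C(j)$ with $j\in C\setminus\{i\}$ are positive and sum to $g_k$. When $k\ge3$, each is less than $g_{k-1}/(k-2)$ by \eqref{eq:g}. A pair earns no bonus if either player is at home. Otherwise
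\[
w_{ij}(C,C')=a_i^C(j)+a_j^{C'}(i).
\]

\emph{The equilibrium.} Suppose that in some equilibrium the set $D$ of players away from home has size $k\ge1$. If $k=1$, that player earns $\delta<1/n$ and would return, so $k\ge2$. Apart from her share, the only part of the utility of $i\in D$ that depends on her choice of $C$ is her score $\sum_{j\in D\setminus\{i\}}a_i^C(j)$. The choice $C=D$ scores $g_k$. Let $C\ne D$ and $b=|C\cap D|$. If $i\notin C$ or $b=1$, the score is $0$. Otherwise, if $C\subset D$, it is $g_b<g_k$. In the remaining case $2\le b\le|C|-1$, and by \eqref{eq:g} the score is less than
\[
(b-1)\frac{g_{|C|-1}}{|C|-2}\le g_b\le g_k.
\]
As $\delta$ is small, all players of $D$ therefore use machine $D$. Player $\max D$ then earns at most
\[
\delta+g_k+(k-1)(g_k-g_{k-1}+\eta)=\delta+d_k+(k-1)\eta<\frac1{n-k+1},
\]
and she gains by going home. Hence the only equilibrium has everyone at home.

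\emph{The optimum.} Put one player at home and the others on the machine that names them. This has welfare at least $1+2W_{n-1}$. Since $W_{n-1}$ is continuous in $\alpha$, it suffices to show that $W_{n-1}\ge\omega-o(1)$ when $\alpha=1$ and $n\to\infty$.

The second term in the minimum defining $d_k$ is strictly smaller exactly when
\[
(k-1)(n-k+1)\,W_{k-1}\Big/\binom{k-1}2<1.
\]
At the first such $k$, if there is one, we have $W_{k-1}\ge\frac{k-2}{n-1}$, which forces $k-1>n/2$. From there on the condition persists, because $W_k/\binom k2$ stays constant and $(k-1)(n-k+1)$ decreases. So for some $r\in[n/2,n-1]$ we have $W_r=H_{n-1}-H_{n-r}\ge\ell(\frac{r-1}n)$ and
\[
W_{n-1}=\frac{(n-1)(n-2)}{r(r-1)}\,W_r\ge\frac{(n-1)(n-2)}{r(r-1)}\cdot\omega\,\frac{(r-1)^2}{n^2}=\omega-o(1).\qedhere
\]
\end{proof}

\section{Sharing with Friendship}

\textbf{Definition.} In SwF we are given a graph on $N$ with nonnegative edge weights. The bonus of a pair is the weight of its edge if the two players share a machine, and zero otherwise. We write $e(X)$ for the weight of the edges inside $X$, $e(X,Y)$ for the weight between $X$ and $Y$, and $W=e(N)$.

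We state the two main results of this section first. Together they show that in SwF, unlike in SwI, the best equilibrium has a strictly better worst-case guarantee than the potential maximizer.

\begin{thm}\label{thm:swf}
The price of stability of SwF is at most
\[
\kappa=1+2\ln\tfrac85+5\ln\tfrac53+\tfrac65\ln\tfrac83=5.6711\ldots.
\]
It is greater than $5.52$, even for unweighted graphs and identical machines.
\end{thm}

\begin{thm}\label{thm:potmax}
For every $\epsilon>0$ there is an SwF instance, with an unweighted complete graph and identical machines, in which every potential maximizer $\vec t$ has $u(\vec s^*)\ge(\rho-\epsilon)u(\vec t)$.
\end{thm}

\subsection{Upper Bound for the Price of Stability}

Let $j=\lfloor3(n+1)/8\rfloor$ and $r=n-j$. Then $j\ge\max\{1,(3n-4)/8\}$, and $1\le r\le3n/4$. Let $\mathcal F$ be the set of states in which some machine has load at least $j$. Let $\vec t$ maximize $\Phi$ over all states. Let $\vec s$ maximize $\Phi$ over $\mathcal F$, where we take $\vec s=\vec t$ if $\vec t\in\mathcal F$. We will show that $\vec s$ is a good equilibrium when the load constraint is slack, and that $\vec t$ is a good equilibrium when it is tight.

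\begin{lem}\label{lem:slack}
If some machine has load greater than $j$ in $\vec s$, then $\vec s$ is an equilibrium and $u(\vec s^*)\le5u(\vec s)$.
\end{lem}
\begin{proof}
Every unilateral deviation stays in $\mathcal F$, so $\vec s$ is an equilibrium. Permuting the players preserves both $\mathcal F$ and $\Psi$. A uniformly random permutation therefore shows that
\[
Q(\vec s)\ge\frac{j(j+1)}{n(n-1)}W\ge\frac{9n^2-16}{64n(n-1)}W\ge\frac9{64}W.
\]
Let $\vec s'$ put everyone on a most loaded machine of $\vec s$. All hybrids of $\vec s$ and $\vec s'$ lie in $\mathcal F$, so Lemma~\ref{lem:hybrid} gives $W\le\omega P(\vec s)+1.8\,Q(\vec s)$. Averaging the two bounds on $W$ with weights $\frac25$ and $\frac35$ gives $W\le1.5P(\vec s)+4Q(\vec s)$. By \eqref{eq:opt} and \eqref{eq:unused}, $u(\vec s^*)\le P(\vec s)+u(\vec s)+2W\le5u(\vec s)$.
\end{proof}

The next lemma shows that rounding $j$ to an integer costs nothing.

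\begin{lem}\label{lem:round}
$(H_n-H_r)+\frac35(H_n-H_j)\le\ln\frac85+\frac35\ln\frac83$.
\end{lem}
\begin{proof}
By convexity of $1/x$, we have $H_n-H_a\le\ln\frac{2n+1}{2a+1}$. Put $\delta=\frac1{2n+2}\le\frac16$ and $\xi=(2j+1)\delta$, so that $|\xi-\frac38|\le\delta$. The left side is at most $f(\xi)+\frac85\ln(1-\delta)$, where $f(x)=-\ln(1-x)-\frac35\ln x$. Now $f'(\frac38)=0$ and $f''<19$ on $[\frac5{24},\frac{13}{24}]$. So the left side is at most $f(\frac38)+9.5\delta^2-1.6\delta\le f(\frac38)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:swf}]
Write $P,Q,R$ for $P(\vec t),Q(\vec t),R(\vec t)$. If $P<\frac34u(\vec t)$, then \eqref{eq:first} gives $u(\vec s^*)\le5u(\vec t)$, so assume $P\ge\frac34u(\vec t)$. By Lemma~\ref{lem:slack} we may also assume that the largest load in $\vec s$ is exactly $j$, say on machine $1$. By the choice of $\vec s$, all loads in $\vec t$ are then at most $j$. Let $C=X_1(\vec s)$ and $D=N\setminus C$.

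Call the pairs $(k,x)$ with $k\ne1$ and $x\in\{1,2,\dots\}$ \emph{slots}, and give slot $(k,x)$ the value $p_k/x$. List the values as $\tau_1\ge\tau_2\ge\cdots$. Then $F(i)=\tau_1+\dots+\tau_i$ is the largest $\Psi$ of a placement of $i$ players that avoids machine $1$.

\emph{Step 1: $\tau_i\le P/i$ for $i\le r$.} If one of the first $i$ slots is on a machine unused in $\vec t$, then \eqref{eq:unused} gives $\tau_i\le u(\vec t)/n\le4P/(3n)\le P/i$. Otherwise $i\le P/\tau_i$, because machine $k$ has at most $p_k/\tau_i$ slots of value at least $\tau_i$.

\emph{Step 2: the potential of $D$.} Write $\Phi(\vec s)=p_1H_j+e(C)+\Phi_D$, where $\Phi_D$ is the contribution of the other machines. Let $z=x_1(\vec t)\le j$. Starting from $\vec s$, leave $z$ players on machine $1$, and move the rest of $C$ one at a time to the other machine that offers the largest share. When $i$ slots are occupied, this share is at least $\tau_{i+1}$. The resulting potential is at most $\Phi(\vec t)$, so
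\[
p_1H_z+\Phi_D+F(n-z)-F(r)\le\Phi(\vec t)\le p_1H_z+F(n-z)+Q.
\]
Hence $\Phi_D\le F(r)+Q$.

\emph{Step 3: enlarging $C$.} Starting from $\vec s$, move each player of $D$ to machine $1$ independently with probability $q$. If $J$ players move, place the other $r-J$ in the best slots. The result lies in $\mathcal F$. By Step 1 and Lemma~\ref{lem:thin}, $\E[F(r-J)]\ge F(r)-\ell(q)P$. Therefore
\[
\Phi(\vec s)\ge p_1H_j+e(C)+q\,e(C,D)+q^2e(D)+F(r)-\ell(q)P.
\]
With $q=\frac25$, Step 2 turns this into
\begin{equation}\label{eq:cross}
e(C,D)+\tfrac25e(D)\le\tfrac52\big(P\ln\tfrac53+Q\big).
\end{equation}

\emph{Step 4: the optimum inside a set.} For $X\subseteq N$, let $e^*(X)$ be the weight of the edges inside $X$ whose ends share a machine in $\vec s^*$. Let $R_X$ be the total value of the machines that are unused in $\vec t$ and hold a player of $X$ in $\vec s^*$. By Lemma~\ref{lem:thin}, some placement of $n-|X|$ players on the machines used in $\vec t$ has $\Psi\ge\Psi(\vec t)-(H_n-H_{n-|X|})P$. Place $N\setminus X$ with these loads, and place $X$ as in $\vec s^*$. Comparing the potential with $\Phi(\vec t)$ gives
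\begin{equation}\label{eq:inside}
e^*(X)+R_X\le(H_n-H_{n-|X|})P+Q.
\end{equation}

Finally, $R\le R_C+R_D$ and $Q(\vec s^*)\le e^*(C)+e(C,D)+\frac25e(D)+\frac35e^*(D)$. By \eqref{eq:cross}, \eqref{eq:inside} and Lemma~\ref{lem:round},
\begin{align*}
Q(\vec s^*)+\tfrac12R
&\le\big(e^*(C)+R_C\big)+\big(e(C,D)+\tfrac25e(D)\big)+\tfrac35\big(e^*(D)+R_D\big)\\
&\le\big(\ln\tfrac85+\tfrac52\ln\tfrac53+\tfrac35\ln\tfrac83\big)P+4.1\,Q.
\end{align*}
Now \eqref{eq:opt} gives $u(\vec s^*)\le\kappa P+8.2\,Q\le\kappa\,u(\vec t)$.
\end{proof}

\subsection{Lower Bounds}

Both lower bounds use the following instances. Let $K:[0,1]^2\to[0,\Gamma]$ be symmetric and measurable, with $\Gamma\ge1$, and write $K\phi(v)=\int K(v,v')\phi(v')\,dv'$. Take $m$ machines and $n=m^2$ players, and identify player $i$ with the interval $I_i=(\frac{i-1}n,\frac in]$. Asymptotic notation refers to $m\to\infty$ with $K$ fixed.

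Let $K_n$ be the step function obtained by averaging $K$ over each square $I_i\times I_{i'}$, so that $K_n\to K$ in $L^1$. Join distinct players $i,i'$ independently, with probability equal to the value of $K_n/\Gamma$ on their square. By Hoeffding's inequality and a union bound over the $4^n$ pairs $X,Y\subseteq N$, some outcome satisfies
\[
\Big|\frac\Gamma{n^2}\sum_{i\in Y}e(\{i\},X)-\iint_{Y\times X}K_n\Big|=O(n^{-1/2})\qquad\text{for all }X,Y.
\]
Fix such an unweighted graph, and let $f_X(v)=\frac\Gamma n\,e(\{i\},X)$ for $v\in I_i$. Taking $Y$ to be the set where $f_X>K_n1_X$, and then its complement, shows that
\begin{equation}\label{eq:degree}
\max_X\|f_X-K1_X\|_1=o(1).
\end{equation}

Give each machine the value $mn/\Gamma$. For the analysis we multiply all utilities by $\Gamma/n$. A player on a machine with player set $X$ then receives the share $m/|X|$ and the bonus $f_X$. Putting $m-1$ players alone and all others together shows that
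\begin{equation}\label{eq:optK}
u(\vec s^*)\ge\Big(1+\iint K-o(1)\Big)n.
\end{equation}
Call a machine \emph{large} if its load is at least $n/(2\Gamma)$, and \emph{small} otherwise.

\begin{lem}\label{lem:limit}
For each $m$ let $\vec s^m$ be an equilibrium. Then either $u(\vec s^m)\le(1+o(1))n$, or the following holds along a subsequence. There are $L\ge1$ large machines, and the indicators of their player sets converge weakly in $L^2$ to functions $\phi_1,\dots,\phi_L\ge0$ with $\sum_k\phi_k\le1$. The masses $\mu_k=\int\phi_k$ are positive and have sum $\mu<1$. Every small machine has load $(1-\mu+o(1))m$. With $\tau=1/(1-\mu)$, for each $k$ and almost every $v$,
\begin{enumerate}
\item[(a)] if $\phi_k(v)>0$, then $K\phi_k(v)\ge\tau$;
\item[(b)] if $\sum_l\phi_l(v)<1$, then $K\phi_k(v)\le\tau$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $x\le m$ be the least load, and let $\theta_m=m/(x+1)\ge m/(m+1)$. Every player has utility at least $\theta_m$. A player on a most loaded machine has utility at most $1+\Gamma$. Hence $\theta_m\le1+\Gamma$ and $x\to\infty$, and every share is at most $m/x=\theta_m+o(1)$.

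On a small machine the bonus is at most $\frac12$, so for large $m$ the share is at least $\frac13$. The load is therefore at most $3m$, and the bonus is in fact at most $3\Gamma/m$. So shares and utilities on small machines all equal $\theta_m+o(1)$. If eventually there is no large machine, then $u(\vec s^m)\le n+3\Gamma n/m$.

Otherwise pass to a subsequence along which the number of large machines is a constant $L\in[1,2\Gamma]$, the indicators $1_{X_1},\dots,1_{X_L}$ converge weakly, and $\theta_m$ tends to some $\tau$. Small machines have load $(1/\tau+o(1))m$, and counting their players gives $1-\mu=1/\tau$. By weak convergence, $K1_{X_k}\to K\phi_k$ pointwise and boundedly. With \eqref{eq:degree}, this gives $f_{X_k}\to K\phi_k$ in $L^1$. Shares on large machines are $o(1)$, so the equilibrium conditions imply
\[
\int1_{X_k}\,(\tau-f_{X_k})^+\to0,\qquad
\int\Big(1-\sum_l1_{X_l}\Big)(f_{X_k}-\tau)^+\to0.
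\]
In each integral the first factor is bounded and converges weakly, and the second converges in $L^1$ to a bounded function. Passing to the limit proves (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potmax}]
Take $K\equiv\Gamma$ with $\Gamma$ slightly below $2\omega$, so that the graph is complete. Let $\vec s^m$ be a potential maximizer of largest welfare. In the second case of Lemma~\ref{lem:limit}, the large machines contribute $O(mH_n)=o(n)$ to $\Psi$, and so
\[
\Phi(\vec s^m)\le\big(H_m-\ell(\mu)+\Gamma\mu^2/2+o(1)\big)n.
\]
Since $\Gamma\mu^2/2<\omega\mu^2\le\ell(\mu)$, this is eventually below $nH_m$. But a state with equal loads has potential at least $nH_m$. So the first case holds, and \eqref{eq:optK} gives a ratio of at least $1+\Gamma-o(1)$.
\end{proof}

To exclude all good equilibria we use two populations, $S$ and $T$. The players of $T$ could sustain a large group by themselves. Such a group, however, attracts the players of $S$ one after another. This drains the other machines and raises their shares until $T$ prefers to leave. Without $T$, the group unravels.

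\begin{claim}\label{cl:swf}
There is an SwF instance with an unweighted graph and identical machines whose price of stability exceeds $5.52$.
\end{claim}
\begin{proof}
Let $a=0.38$, $b=3.75$ and $c=4.68$. For $0<\epsilon<0.1$, let $Z=[0,\epsilon]$, $S=[0,a]$ and $T=(a,1]$. The function $\gamma(v)=\frac1{v(1-v)}$ is strictly decreasing on $(0,a]$. Define the symmetric kernel
\[
K(v,v')=\begin{cases}
(1-\epsilon)\,\gamma(\max\{v,v',\epsilon\})&\text{on }S\times S,\\
5&\text{on }Z\times T,\\
b&\text{on }(S\setminus Z)\times T,\\
c&\text{on }T\times T,
\end{cases}
\]
and take $\Gamma=1/\epsilon$. As $\epsilon\to0$,
\[
1+\iint K\to1+2\ell(a)+2ba(1-a)+c(1-a)^2=5.5220\ldots.
\]
Apply Lemma~\ref{lem:limit} to best equilibria. By \eqref{eq:optK}, it suffices to show that its second case is impossible for all sufficiently small $\epsilon$. Suppose that this case occurs.

\emph{Every large group meets $T$.} If $\int_T\phi_k=0$, let $v\ge\mu_k$ be the essential supremum of $\{\phi_k>0\}$. Then $K\phi_k$ is continuous on $S$, so (a) holds at $v$. This gives the contradiction
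\[
\tau\le K\phi_k(v)\le(1-\epsilon)\gamma(\mu_k)\mu_k<\frac1{1-\mu_k}\le\tau.
\]

\emph{There is only one large group.} Condition (a) on $T$ gives $\tau\le5\mu_k$ for each $k$. If $L\ge2$, then $\frac1{1-\mu}\le\frac52\mu$, which is impossible since $\mu(1-\mu)\le\frac14$. Write $\phi=\phi_1$ and $z=\int_T\phi$.

\emph{The group meets $S$ in an initial interval.} For $v\in Z$ and $v'\in T$ we have $K(v,\cdot)>K(v',\cdot)$ everywhere, since $1/\epsilon>5$, $(1-\epsilon)\gamma(a)>b$ and $5>c$. So $K\phi>\tau$ on $Z$, and (b) gives $\phi=1$ almost everywhere on $Z$. It follows that $K\phi$ is strictly decreasing on $(\epsilon,a]$. By (a) and (b), $\phi$ agrees almost everywhere on $S$ with the indicator of $[0,y]$, for some $y\in[\epsilon,a]$.

Condition (a) on $T$ now reads $by+(5-b)\epsilon+cz\ge\tau$. If $y<a$, condition (b) just to the right of $y$ gives $\frac{1-\epsilon}{1-y}+bz\le\tau$. Suppose all this occurs for a sequence $\epsilon\to0$. Since $1\le\tau\le5$, we can take a limit point $(y,z,\tau)$. It satisfies
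\begin{equation}\label{eq:sys}
by+cz\ge\tau=\frac1{1-y-z},\qquad\text{and either}\quad y=a\quad\text{or}\quad\frac1{1-y}+bz\le\tau.
\end{equation}
Here $z>0$, because $by(1-y)<1$.

If $y=a$, the AM--GM inequality gives the contradiction
\[
1\le(ba+cz)(1-a-z)\le\frac{(ba+c(1-a))^2}{4c}=\frac{4.3266^2}{18.72}<1.
\]
Otherwise $bz\le\tau-\frac1{1-y}=\frac{z\tau}{1-y}$, so $1-y\le\tau/b$. Substituting $z=1-y-1/\tau$ in \eqref{eq:sys}, we get
\[
\tau+\frac c\tau\le b+(c-b)(1-y)\le b+\Big(\frac cb-1\Big)\tau.
\]
Thus $b\ge(2-\frac cb)\tau+\frac c\tau$, and AM--GM gives $b^2\ge4c(2-\frac cb)$. This is false, because $b^2=14.0625$ and $4c(2-\frac cb)=14.07744$.
\end{proof}

Claim~\ref{cl:swf} completes the proof of Theorem~\ref{thm:swf}.

\subsection{Convergence Results}

Our upper bounds maximize a potential, which we do not know how to do efficiently. For a slightly larger constant, a greedy starting state is enough.

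\begin{thm}\label{thm:dyn}
For every SwF instance one can compute in polynomial time a state such that every state $\vec s$ reachable from it by improving moves has $u(\vec s^*)\le7u(\vec s)$. This includes every equilibrium at which such moves end.
\end{thm}
\begin{proof}
Let $D_n=N$, and obtain $D_{d-1}$ from $D_d$ by deleting a player of least weighted degree within $D_d$. Then $e(D_{d-1})\ge(1-\frac2d)e(D_d)$, so $e(D_d)\ge\frac{d(d-1)}{n(n-1)}W$. Let $G(i)$ be the largest $\Psi$ of a placement of $i$ players, which is attained greedily. For $d=0,\dots,n$, place $N\setminus D_d$ so as to attain $G(n-d)$, and add $D_d$ to machine $1$. Output the one of these $n+1$ states with the largest potential.

Improving moves raise the potential. Hence every reachable $\vec s$ satisfies
\[
\Phi(\vec s)\ge G(n-d)+\frac{d(d-1)}{n(n-1)}W\qquad\text{for all }d.
\]
Average over $d\sim\mathrm{Bin}(n,q_0)$. Lemma~\ref{lem:thin} gives $\E[G(n-d)]\ge\Psi(\vec s)-\ell(q_0)P(\vec s)$, so $W\le\omega P(\vec s)+Q(\vec s)/q_0^2$.

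Next take $d=0$, and let $\vec h$ be the $\frac1{10}$-hybrid of $\vec s$ and $\vec s^*$. Then $\Phi(\vec s)\ge G(n)\ge\E[\Psi(\vec h)]$, and \eqref{eq:psi} gives $R(\vec s)\le10\ln(\frac{10}9)P(\vec s)+10\,Q(\vec s)$. By \eqref{eq:opt},
\[
u(\vec s^*)\le P(\vec s)+R(\vec s)+2W\le6.97\,P(\vec s)+13.91\,Q(\vec s)\le7u(\vec s).\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

Adding common nonnegative pairwise bonuses to a sharing game raises its price of stability from $2$ to exactly $\rho$. For friendship bonuses the value is strictly smaller, and lies between $5.52$ and $5.68$. Finding it exactly remains open, and we have no reason to believe that either bound is tight.

Theorem~\ref{thm:dyn} does not bound the number of moves, so it is also open whether a good equilibrium can be found in polynomial time. It would be interesting to know whether $\rho$ can be approached in SwI with at most as many machines as players, and how much the best correlated equilibrium of SwF improves on the best pure one.

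\end{document}
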